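# The Limits of Empirical Averages in Pure Exploration of Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Shao, Lyu and King (2018) gave polynomial guarantees for best arm identification with empirical averages under heavy-tailed martingale noise. We determine how far any algorithm that reads at most $R$ averages per arm can improve them. There are $K$ arms, the noise has a known bound on its conditional $p$-th moment with $p\in(1,2]$, and the gap has a known lower bound that is at most the noise scale. We prove three results.

First, at a constant error probability $\delta\le1/4$, the minimax sample complexity grows as $K^{1+1/(F_R-1)}$. Here $F_R=p^R$ for deterministic algorithms, while for randomized algorithms $F_R$ follows a Fibonacci-type recursion. Second, for each $R$ we find the minimax error of deterministic algorithms, up to constants, as a function of $K$ and the budget $T$. For fixed $K$ it has order $T^{-(p-1)\lceil R/2\rceil}$. Third, for fixed $K$ and $R\ge2$, randomization improves this error by the factor $T^{-(1-1/p)(\lfloor R/2\rfloor-1)}$ and no more, up to logarithms when $R$ is odd. The lower bounds for randomized algorithms hold for i.i.d. payoffs. Those for deterministic algorithms use dependent noise.

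## 1 Introduction

In pure exploration of Multi-Armed Bandits (MAB), a learner pulls $K$ arms in order to find the one with the largest mean. Elimination algorithms usually work in phases, and they look only at each arm's empirical average (EA) at the end of a phase. Sometimes nothing else is available, as when returns or network delays are reported as totals over a period.

Yu et al. (2018) studied this problem when the noise is a martingale difference sequence with only a finite $p$-th moment. With EA and equal gaps, their sample complexity grows as $K(K/\delta)^{1/(p-1)}$, and their probability of error decays as $T^{-(p-1)}$. Their bounds for a truncated average are much stronger, but truncation requires the individual payoffs. This leaves open how much of the loss is caused by their algorithms and how much by averaging itself.

Reading an average after every pull reveals every payoff, so the relevant resource is the number $R$ of averages read per arm. We allow any adaptive choice of batch lengths and any processing of the averages. Three difficulties follow. A lower bound needs noise that is misleading at all the batch lengths an algorithm may choose. An upper bound must share the budget among arms whose high averages may be outliers. Finally, the answer depends on whether the algorithm can toss coins.

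The last point has a simple explanation. One large payoff can move an average to any desired value, but only if its size matches the batch length. When lengths are random, misleading averages rarely agree with one another, whereas accurate averages do.

Our contributions, for $p\in(1,2]$ and under the assumptions of Section 2.2, are as follows.

- We find the minimax sample complexity at constant confidence for all $K$ and $R$, with and without randomization (Theorem 1). A cost linear in $K$ requires $\Theta(\log\log K)$ averages per arm, and we identify the leading constant.
- We find the minimax error of deterministic algorithms jointly in $K$ and $T$, up to factors depending on $p$ and $R$ (Theorem 2).
- We find the optimal error exponent of randomized algorithms for fixed $K$ and $R\ge2$ (Theorem 3). For $R\ge4$ it exceeds the exponent of median-of-means with $R$ fixed blocks, and that of every other deterministic algorithm.

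## 2 Preliminary and Related Work

### 2.1 Notations

Arm $k\in[K]$, where $K\ge2$, has mean $\mu(k)$ and receives $T_k$ pulls. The best arm is $\mathsf{Opt}$ and the algorithm's answer is $\mathsf{Out}$. Given $p\in(1,2]$, a moment bound $C$ and a gap bound $\Delta$, put

$$a=p-1,\qquad b=1-\frac1p=\frac ap,\qquad N=\left(\frac{C}{\Delta^p}\right)^{1/a}.$$

About $N$ pulls estimate a mean to accuracy $\Delta$. We assume $\Delta^p\le C$, so $N\ge1$. The letters $c,c'$ denote positive constants that may change between occurrences. They depend only on $p$ unless we say otherwise.

### 2.2 Assumptions and Problem Definition

An *environment* specifies the law of each payoff given the arm being pulled and all earlier arms and payoffs. It may be designed against a particular algorithm, but it does not see the algorithm's coins. We assume the following.

1. Whenever arm $k$ is pulled, this conditional law has mean $\mu(k)$.
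2. Its $p$-th absolute central moment is at most $C$.
3. $\mu(\mathsf{Opt})\ge\mu(k)+\Delta$ for all $k\ne\mathsf{Opt}$.

The environment is *i.i.d.* if the law depends only on the arm. Our lower bounds also apply if the moment bound is only unconditional, since that class of environments is larger.

**Definition 1.** *An $R$-average algorithm with budget $T$ knows $p,C,\Delta$. It repeatedly chooses an arm and a length $n\ge1$, pulls that arm $n$ times in a row, and observes only the average of this batch, called its report. Choices may depend on all earlier reports and, if the algorithm is randomized, on private coins. It uses at most $R$ batches per arm and at most $T$ pulls in total.*

For fixed budget, let $e_{\rm det}(T)$ and $e_{\rm rand}(T)$ be the minimax values of $\mathbb P[\mathsf{Out}\ne\mathsf{Opt}]$ over deterministic and randomized $R$-average algorithms. For fixed confidence, let $T_{\rm det}(\delta)$ and $T_{\rm rand}(\delta)$ be the least budgets that guarantee error at most $\delta$.

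A procedure that returns $\mathsf{Opt}$ within $T$ pulls with probability $1-\delta$ can be cut off at $T$. Our lower bounds therefore cover high-probability sample complexity as well.

### 2.3 Related Work

The closest work is Yu et al. (2018), whose algorithms are deterministic. Their SR-$T$(EA), based on successive rejects (Audibert et al., 2010), is a $(K-1)$-average algorithm. Polynomial error for particular procedures based on sample means was also studied by Blanchet et al. (2008) and Kagrecha et al. (2020).

Median-of-means is standard in heavy-tailed MAB (Bubeck et al., 2013). With $R$ blocks it gives the exponent $a\lceil R/2\rceil$; see Shibukawa and Ito (2026, Lemma E.1) for a recent statement. That upper bound is not new. Tail exponents of location estimators with a fixed number of observations go back to Jurečková (1981).

With access to every payoff, Agrawal et al. (2020) obtained asymptotically optimal sample complexity. Under bounded variance, Li et al. (2025) showed that index rules that update EA after each pull retain a positive success probability with a budget linear in $K$. For bounded payoffs, about $\log^*K$ rounds of averages give linear cost (Agarwal et al., 2017). We know of no published matching bounds for Definition 1 under a moment assumption.

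Our proofs use change of measure as in Mannor and Tsitsiklis (2004), and elimination by rank as in Even-Dar et al. (2002). Doubly exponential schedules, and the exponent $1+1/(2^R-1)$, are familiar from parallel maximum finding, beginning with Valiant (1975).

**Table 1.** Orders of magnitude, with $m=T/(NK)$. The bounds of Yu et al. are evaluated at equal gaps.

| Setting | Work | Guarantee |
|---|---|---|
| fixed $\delta$ | Yu et al., EA | $NK(K/\delta)^{1/a}$, upper bound |
| constant $\delta\le1/4$ | Theorem 1 | $NK^{1+1/(F_R-1)}$, tight |
| fixed $T$ | Yu et al., EA | $K^2(\log K)^am^{-a}$, upper bound |
| fixed $T$, constant $K,R$ | Theorem 2, deterministic | $m^{-a\lceil R/2\rceil}$, tight |
| fixed $T$, constant $K$ and $R\ge2$ | Theorem 3, randomized | $m^{-a\lceil R/2\rceil-b(\lfloor R/2\rfloor-1)}$, tight (up to logarithms for odd $R$) |

## 3 Algorithms and Analyses

We first study a single report, and then treat fixed confidence and fixed budget. After dividing all payoffs by $\Delta$, we may take $\Delta=1$ and $C=N^a$.

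### 3.1 Empirical Averages of a Batch

Every statement about a batch holds conditionally on what precedes it. Let $\mu$ be the arm's mean, and let $S_i$ be the sum of the first $i$ noises.

For martingale differences $\xi_i$ and $1\le p\le2$, von Bahr and Esseen (1965, Theorem 2) proved $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$. With Doob's inequality this gives

$$\mathbb P\Big[\max_{i\le n}|S_i|\ge x\Big]\le2nN^ax^{-p}.\tag{1}$$

Also, a report $Y$ from a batch of length at least $Nm$ satisfies

$$\mathbb E|Y-\mu|^p\le2m^{-a},\qquad\mathbb P\big[|Y-\mu|\ge\tfrac12\big]\le8m^{-a}.\tag{2}$$

The first lemma shows that a random length spreads out the large deviations.

**Lemma 1.** *Let $n\ge Nm$ be an integer, and let the batch length be uniform on $\{n,\dots,2n-1\}$. For $d>0$ and $\ell\ge0$,*

$$\mathbb P\big[d\le|Y-\mu|\le d+\ell\big]\le\frac{c}{m^ad^p}\left(\frac\ell d+\frac1{md^{1/b}}+\frac1m\right).$$

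*Proof.* It suffices to treat positive deviations. The environment does not see the length, so we may generate an unending run of pulls and draw the length independently. Call $i\in[n,2n)$ a *visit* if $S_i/i\in[d,d+\ell]$. The desired probability is the expected number of visits divided by $n$. By (1), a visit exists with probability at most $4m^{-a}d^{-p}$.

Let $h=\lceil\max\{4n\ell/d,\;ANd^{-1/b}\}\rceil$ for a constant $A$. If $i$ and $i+u$ are visits and $u\ge h$, then

$$S_{i+u}-S_i\ge ud-2n\ell\ge ud/2.$$

Apply (1) on each range $2^jh\le u<2^{j+1}h$. Given the past at a visit, the probability of another visit at least $h$ steps later is at most

$$\sum_{j\ge0}\frac{2^{j+2}hN^a}{(2^{j-1}hd)^p}\le\frac{cN^a}{h^ad^p}\le\frac12$$

when $A$ is large enough.

Cover the visits by windows of $h$ steps, each beginning at the first visit not yet covered. Each window is followed by another with conditional probability at most $1/2$. The expected number of visits is therefore at most $2h\cdot4m^{-a}d^{-p}$. Dividing by $n$ proves the lemma. □

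Against a deterministic algorithm, the noise can aim at an exact value.

**Lemma 2.** *For every deterministic algorithm there is noise satisfying Assumptions 1 and 2 with the following properties. The conditional law of $Y-\mu$ depends only on the batch length $n$. It gives probability at least $1/2$ to $0$, and at least $\frac1{16}\min\{1,(N/n)^a\}$ to each of $2$ and $-2$.*

*Proof.* The start and length of the current batch are functions of earlier payoffs, so the environment may use them. Put $q=\min\{1/(2n),N^a(2n)^{-p}\}$. Within the batch, let the noise be $\pm2n$ with probability $q/2$ each, and $0$ otherwise. After its first nonzero value, keep it at $0$ until the batch ends.

The conditional mean is zero and the conditional moment is at most $N^a$. No jump occurs with probability at least $1-nq\ge1/2$. Each sign occurs with probability $(1-(1-q)^n)/2\ge nq/4$. □

Against randomized algorithms we need averages that look alike over a wide range of lengths. Cauchy noise has this property but has no mean. We use sums of its tempered versions, the symmetric normal inverse Gaussian laws (Barndorff-Nielsen, 1997).

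**Lemma 3.** *Take finitely many positive pairs $(\varepsilon_j,\alpha_j)$ with $\varepsilon_j\alpha_j\le1$, and put $\bar\varepsilon=\sum_j\varepsilon_j$. There is a symmetric variable $\xi$ with $\mathbb E|\xi|^p\le c\sum_j\varepsilon_j\alpha_j^{-a}$ such that the average $\bar\xi_n$ of $n$ independent copies has a density $f_n$ satisfying:*

*(i) $\mathbb P[|\bar\xi_n|>x]\le\bar\varepsilon/x$ for $x>0$;*

*(ii) $\sup f_n\le1/\varepsilon_j$ if $n\alpha_j\varepsilon_j\le1$;*

*(iii) $f_n(y)\ge c'\varepsilon_j/L^2$ for $|y|\le L$ if $\bar\varepsilon\le L\le1/(n\alpha_j)$.*

*Proof.* Let $\tau(\varepsilon,\alpha)$ be the time at which standard Brownian motion with drift $\alpha$ first reaches $\varepsilon$. Its density is

$$\frac{\varepsilon}{\sqrt{2\pi v^3}}\exp\left(-\frac{(\varepsilon-\alpha v)^2}{2v}\right),\qquad v>0.\tag{3}$$

Let $Z,Z'$ be standard normal, and recall that $\tau(\varepsilon,0)$ has the law of $\varepsilon^2/Z'^2$. With all variables independent, define

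$$\xi=Z\Big(\sum_j\tau(\varepsilon_j,\alpha_j)\Big)^{1/2}.$$

When $\varepsilon\alpha\le1$, formula (3) gives

$$\mathbb E\,\tau(\varepsilon,\alpha)^{p/2}\le c\varepsilon\int_0^\infty v^{a/2-1}e^{-\alpha^2v/2}\,dv=c'\varepsilon\alpha^{-a}.$$

The moment bound follows because $v\mapsto v^{p/2}$ is subadditive.

A sum of $n$ copies of $\tau(\varepsilon,\alpha)$ has the law of $\tau(n\varepsilon,\alpha)$. By Brownian scaling, this is the law of $n^2\tau(\varepsilon,n\alpha)$. Hence $\bar\xi_n$ has the law of $Z\sqrt V$, where $V=\sum_j\tau(\varepsilon_j,n\alpha_j)$.

Removing the drifts shows that $V$ is stochastically dominated by $\bar\varepsilon^2/Z'^2$. Since $Z/Z'$ is standard Cauchy, (i) follows.

For (ii), the density of $\tau(\varepsilon_j,n\alpha_j)$ is at most $e$ times that of $\tau(\varepsilon_j,0)$. Thus

$$\sup f_n\le\mathbb E(2\pi V)^{-1/2}\le\frac{e\,\mathbb E|Z'|}{\sqrt{2\pi}\,\varepsilon_j}=\frac e{\pi\varepsilon_j}.$$

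For (iii), we have $|\varepsilon_j-n\alpha_jv|\le2L$ on $[L^2,2L^2]$. By (3), the $j$-th summand of $V$ lies in this interval with probability at least $c\varepsilon_j/L$. The other summands total at most $L^2$ with probability at least $\mathbb P[|Z'|\ge1]$. On both events $V\in[L^2,3L^2]$, and the conditional normal density is at least $c/L$ on $[-L,L]$. □

We will also use the following observation. Suppose an algorithm with budget $T$ has error at most $\delta>0$ in an environment $\mathbb P_0$ with $\mathsf{Opt}=1$. Then $\sum_{k\ge2}(\mathbb E_0T_k/T+\mathbb P_0[\mathsf{Out}=k]/\delta)\le2$, so some $k\ge2$ satisfies

$$\mathbb E_0T_k\le\frac{4T}K,\qquad\mathbb P_0[\mathsf{Out}=k]\le\frac{4\delta}K.\tag{4}$$

### 3.2 Pure Exploration with Fixed Confidence

Set $\beta=0$ for deterministic algorithms and $\beta=b$ for randomized algorithms. Define

$$F_0=1,\qquad F_1=p,\qquad F_{r+1}=pF_r+\beta F_{r-1}.$$

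In particular, $F_r=p^r$ in the deterministic case. One recursion governs both the upper and the lower bound.

**Lemma 4.** *Let $D,m>0$, $m_0=1$, $m_1=m$, and $m_{r+1}=D^rm_r^pm_{r-1}^\beta$ for $r\ge1$. There is $\sigma=\sigma(p)$ such that, for all $r\ge1$,*

$$m_{r+1}=m\,(D^{\sigma_r}m)^{F_r-1}\quad\text{with }0\le\sigma_r\le\sigma.$$

*Proof.* By induction, $\log m_{r+1}=F_r\log m+\sum_{i=1}^riF_{r-i}\log D$. We have $F_{r-i}\le p^{-i}F_r$ and $F_r\le(F_r-1)/b$. So $\sigma=b^{-1}\sum_{i\ge1}ip^{-i}$ works. □

#### 3.2.1 Description of the Algorithm

Let $D>4$ be a large constant depending on $p$ and $\delta$. Put $m=D^{\sigma+1/(ab)}K^{1/(F_R-1)}$, and define $m_r$ by Lemma 4 with $1/D$ in place of $D$. Set

$$n_r=\lceil Nm_r\rceil,\qquad s_r=2^{1-r}Km/m_r,\qquad w_r=D^{r/2}m_r^{-b}.$$

**Algorithm 1 (elimination with an agreement test).** Start with all arms active. For $r=1,2,\dots$, while $s_r>1$:

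1. Obtain one report $Y_r(k)$ from each active arm. The deterministic version uses length $n_r$. The randomized version draws each length uniformly from $\{n_r,\dots,2n_r-1\}$.
2. In the randomized version, if $r\ge2$, discard the arms with $|Y_r(k)-Y_{r-1}(k)|>w_r+w_{r-1}$.
3. Keep the $\lceil s_{r+1}\rceil$ remaining arms with the largest reports, or all of them if there are fewer.

Output the remaining arm, or any arm if none remains.

#### 3.2.2 Matching Lower and Upper Bounds

**Theorem 1.** *Let $T^*(\delta)$ be $T_{\rm det}(\delta)$ or $T_{\rm rand}(\delta)$, with the corresponding sequence $F$. For all $K\ge2$, $R\ge1$ and $0<\delta\le1/4$,*

$$c\,NK\left(\frac K\delta\right)^{1/(F_R-1)}\le T^*(\delta)\le c_\delta\,NK^{1+1/(F_R-1)},$$

*where $c$ depends only on $p$, and $c_\delta$ only on $p$ and $\delta$. The lower bound for randomized algorithms holds even if only i.i.d. environments are allowed.*

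*Proof of the lower bound.* Consider an algorithm with budget $T$ and error at most $\delta$. In each base environment $\mathbb P_0$ below, arm 1 always pays $1$ and the other arms have mean $0$. We choose $k$ by (4) for that base environment. The alternative $\mathbb P_k$ changes only arm $k$ and raises its mean to at least $2$.

*Step 1: a linear bound.* Let $\mathbb P_0$ be noiseless and put $N'=\max\{1,8^{-1/a}N\}$. Under $\mathbb P_k$, let arm $k$ pay $2N'$ with probability $1/N'$ and $0$ otherwise, a two-point law of the kind used by Bubeck et al. (2013). Its central moment is zero if $N'=1$ and at most $8N'^a=N^a$ otherwise. Then

$$\delta\ge\mathbb P_k[\mathsf{Out}\ne k]\ge\mathbb E_0\big[\mathbb 1_{[\mathsf{Out}\ne k]}(1-1/N')^{T_k}\big]\ge1-\delta-\frac{4T}{KN'}.$$

Hence $T\ge cNK$.

*Step 2: new environments.* Put $m=AT/(NK)$, where $A=A(p)\ge64$ is large enough that $m\ge1$. Define $m_r$ by Lemma 4, now with a large constant $D=D(p)\ge2$. Let

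$$L_r=2^{-r}\frac{m_{r+1}}m=\prod_{i=1}^r\frac{D^i}2\,m_i^am_{i-1}^\beta.$$

This sequence increases from $L_0=1$. Call the $i$-th batch of arm $k$ *short* if its length is at most $Nm_i$, and *tame* if its report has absolute value at most $2^{i+1}$. A transcript consists of the algorithm's coins, requests and reports. We construct $\mathbb P_0$ and $\mathbb P_k$ with two properties.

- (P1) With $\mathbb P_k$-probability at least $7/8$, all batches of arm $k$ are tame.
- (P2) If a transcript contains at most $r$ reports of arm $k$, all from short and tame batches, then $d\mathbb P_k/d\mathbb P_0\le L_r$ on it.

In the deterministic case, give arms $2,\dots,K$ the noise of Lemma 2 under $\mathbb P_0$. Under $\mathbb P_k$, let arm $k$ always pay $2$. Then (P1) is immediate. If the $i$-th batch is short, it contributes at most $16m_i^a$ to the likelihood ratio. This gives (P2) for $D\ge32$.

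In the randomized case, give arms $2,\dots,K$ the i.i.d. noise of Lemma 3 with the $2R$ pairs

$$\left(\eta2^{-i}m_i^{-b},\ \frac{m_i^b}{Nm_i}\right),\qquad\left(\eta4^{-i}m_i^{-a},\ \frac1{2^{i+1}Nm_i}\right),\qquad i\in[R].$$

Since $a(1-b)=b$, these satisfy $\sum_j\varepsilon_j\alpha_j^{-a}\le3\eta N^a$ and $\bar\varepsilon\le2\eta$. Fix $\eta=\eta(p)\le1/32$ small enough for Assumption 2.

Under $\mathbb P_k$, shift arm $k$ by a value $\theta$ drawn once, uniformly from $[2,3]$. This is a mixture of valid environments with best arm $k$, so its error is at most $\delta$. By Lemma 3(i), some batch fails to be tame with probability at most $\sum_i2\eta/2^{i-1}\le1/8$. This proves (P1).

If batch $i$ has length $n_i\le Nm_i$ and is tame with report $Y_i$, then Lemma 3(ii) and (iii) give

$$\sup f_{n_i}\le2^im_i^b/\eta,\qquad f_{n_i}(Y_i)\ge c\eta16^{-i}m_i^{-a}.$$

After $r\ge1$ such reports the likelihood ratio is

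$$\frac{\int_2^3\prod_{i\le r}f_{n_i}(Y_i-\theta)\,d\theta}{\prod_{i\le r}f_{n_i}(Y_i)}\le\frac{\prod_{i<r}\sup f_{n_i}}{\prod_{i\le r}f_{n_i}(Y_i)}\le L_r$$

for large $D$. The first inequality holds because the last factor integrates to at most one. This proves (P2).

*Step 3: long batches are unlikely.* Consider the event that the first $r-1$ batches of arm $k$ are short and tame, and an $r$-th batch that is not short is requested. Apply (P2) at the moment of the request, followed by (4) and Markov's inequality. The $\mathbb P_k$-probability of the event is at most

$$L_{r-1}\,\mathbb P_0[T_k>Nm_r]\le L_{r-1}\frac{4T}{KNm_r}=\frac{2^{3-r}}A.$$

These bounds sum to at most $1/8$. Together with (P1), (P2) and (4), this gives

$$\frac34\le\mathbb P_k[\mathsf{Out}=k]\le\frac14+L_R\frac{4\delta}K.$$

By Lemma 4, $(D^\sigma m)^{F_R-1}\ge L_R\ge K/(8\delta)$. Since $F_R-1\ge a$, we obtain $m\ge c(K/\delta)^{1/(F_R-1)}$. □

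*Proof of the upper bound.* Return to the parameters of Algorithm 1. Lemma 4 and the inequality $F_r-1\ge ar$ give

$$m_r\ge D^{r/b},\qquad m_{R+1}\ge Km.$$

It follows that $m_r$ is nondecreasing, $w_r<1/2$ and $s_{R+1}\le1$. So there are at most $R$ rounds. Round $r$ uses at most $2s_r\cdot4Nm_r$ pulls, and the total is at most $16NKm$.

By (2), the report of $\mathsf{Opt}$ in round $r$ deviates by more than $w_r$ with probability at most $2D^{-rp/2}$. If no such deviation occurs, $\mathsf{Opt}$ passes every agreement test. It can then be removed in round $r$ only if at least $s_{r+1}$ other arms survive step 2 with a report $Y_r(k)\ge\mu(k)+1/2$.

For each active suboptimal arm, this has conditional probability at most

$$q_r=cD^{r/2}m_r^{-a}m_{r-1}^{-\beta}.$$

For $r=1$ or $\beta=0$, this follows from (2). Otherwise the report must fall in an interval fixed by the past, at distance at least $1/2$ from $\mu(k)$ and of length at most $4D^{r/2}m_{r-1}^{-b}$. Lemma 1 then gives the bound, because $1/m_r\le m_{r-1}^{-b}$.

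While $\mathsf{Opt}$ is active, at most $s_r$ other arms are active. By Markov's inequality, the removal just described has probability at most

$$\frac{s_rq_r}{s_{r+1}}=2q_r\frac{m_{r+1}}{m_r}=2cD^{-r/2}.$$

The total error is at most $c\sum_{r\ge1}D^{-r/2}$, which is at most $\delta$ for large $D$. □

**Corollary 1.** *Fix $p$ and $\delta\le1/4$, and let $\lambda=(p+\sqrt{p^2+4\beta})/2$. As $K\to\infty$, a budget $O(NK)$ suffices if and only if*

$$R\ge\frac{\log\log K}{\log\lambda}-O(1).$$

*Proof.* By Theorem 1, the condition is $F_R-1=\Omega(\log K)$. By induction, $p\lambda^{R-1}\le F_R\le\lambda^R$. □

**Remark 1.** For $R=1$ the lower bound is $cNK(K/\delta)^{1/a}$. Uniform sampling attains it, by (2) and a union bound. So at equal gaps, the fixed-confidence EA bound of Yu et al. has exactly the order that is optimal with one average per arm.

### 3.3 Pure Exploration with Fixed Budget

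In this subsection constants may also depend on $R$. Let $m=T/(NK)\ge1$, and define

$$\nu_0=K,\qquad\bar\nu_i=\max\{1,\nu_i\},\qquad u_i=\frac T{N\bar\nu_i},\qquad\nu_{i+1}=\nu_iu_i^{-a}.$$

One may think of $\nu_i$ as the expected number of suboptimal arms with $i$ misleading reports. Then $Nu_i$ is the batch length that can be afforded for each of them. The sequence $\nu_i$ is nonincreasing and $u_i\ge u_0=m$. Put

$$\Psi=\max_{0\le j\le R}\min\{m^{-aj},\ \nu_{R-j}\}.$$

#### 3.3.1 Description of the Algorithms

The deterministic algorithm never rejects an arm. It gives longer batches to arms with several high reports.

**Algorithm 2 (allocation by rank).** The parameter is $j\in\{0,\dots,R-1\}$. In each round $r\in[R]$:

1. For each $1\le i<r$, order the arms by decreasing $i$-th largest report, breaking ties by index. Let $\rho_i(k)$ be the rank of arm $k$.
2. Give each arm $k$ one batch of length
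$$\left\lceil\frac T{2R^2}\left(\frac1K+\sum_{1\le i<r}\frac1{\bar\nu_i\,(1+\rho_i(k)/\bar\nu_i)^2}\right)\right\rceil.$$

Output an arm whose $(R-j)$-th largest report is greatest.

The randomized algorithm favors clusters of reports, through a likelihood of Student type.

**Algorithm 3 (random lengths).** Put $n=\lfloor T/(2KR)\rfloor$, $\tilde m=n/N$ and $w=\tilde m^{-b}$. For each arm:

1. Obtain reports $Y_1,\dots,Y_R$, with independent lengths uniform on $\{n,\dots,2n-1\}$.
2. Estimate the mean by minimizing $\prod_r(w+|Y_r-\theta|)$ over those $\theta\in w\mathbb Z$ within distance $\tilde mw$ of the $\lceil R/2\rceil$-th smallest report.

Output an arm with the largest estimate.

#### 3.3.2 Matching Lower and Upper Bounds

**Theorem 2.** *For all $K\ge2$, $R\ge1$ and $T\ge NK$,*

$$c\,\Psi\le e_{\rm det}(T)\le c'\,\Psi,$$

*with constants depending only on $p$ and $R$. In particular, for fixed $K$ the minimax error has order $m^{-a\lceil R/2\rceil}$.*

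*Proof of the lower bound.* Suppose a deterministic algorithm has error at most $\delta$. Under $\mathbb P_0$, let arm 1 pay $1$, and give the other arms mean $0$ and the noise of Lemma 2. Choose $k$ by (4). Under $\mathbb P_k$, give arm $k$ mean $2$, again with the noise of Lemma 2.

Fix $0\le j\le R$. Let $\mathbb Q$ be the auxiliary law of transcripts in which arm $k$ reports $0$ in its first $j$ batches and $2$ afterwards. The other arms behave as under $\mathbb P_0$. Before its batch $s$, arm $k$ has reported $2$ exactly $i(s)=\max\{0,s-1-j\}$ times.

Define constants $G_1=1$, $A_s=8RG_s$ and $G_{s+1}=16A_sG_s$. Call batch $s$ of arm $k$ *short* if its length is at most $A_sNu_{i(s)}$. If its first $s-1$ batches are short, Lemma 2 shows that, up to the request for batch $s$,

$$\frac{d\mathbb Q}{d\mathbb P_0}\le G_s\prod_{0\le i<i(s)}u_i^a=\frac{G_sK}{\nu_{i(s)}}.$$

If $\nu_{i(s)}\le1$, then $Nu_{i(s)}=T$ and batch $s$ is necessarily short. Otherwise, by (4), it is the first batch that is not short with $\mathbb Q$-probability at most

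$$\frac{G_sK}{\nu_{i(s)}}\cdot\frac{4T/K}{A_sT/\nu_{i(s)}}=\frac1{2R}.$$

So all batches of arm $k$ are short with $\mathbb Q$-probability at least $1/2$. On this event, Lemma 2 gives

$$\frac{d\mathbb Q}{d\mathbb P_0}\le\frac{G_{R+1}K}{\nu_{R-j}},\qquad\frac{d\mathbb Q}{d\mathbb P_k}\le G_{R+1}m^{aj}.$$

Use the first bound when $\mathsf{Out}=k$ and the second when $\mathsf{Out}\ne k$. We get

$$\frac12\le G_{R+1}\,\delta\left(\frac4{\nu_{R-j}}+m^{aj}\right).$$

Thus $\delta\ge c\min\{m^{-aj},\nu_{R-j}\}$ for every $j$. □

*Proof of the upper bound.* If $m<2R$ or $\nu_R>1$, then $\Psi\ge c$ and there is nothing to prove. Otherwise, let $j$ be the largest index with $\nu_{R-j}\le m^{-aj}$. Then $j<R$, and both $\nu_{R-j}$ and $m^{-a(j+1)}$ are at most $\Psi$.

Run Algorithm 2 with this $j$. Since $\sum_{\rho\ge1}\bar\nu_i^{-1}(1+\rho/\bar\nu_i)^{-2}\le1$, it uses at most $RK+T/2\le T$ pulls.

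Call a report *high* if it is at least $\mu(\mathsf{Opt})-1/2$. Let $M_i$ be the number of suboptimal arms that end with at least $i$ high reports. An error requires either that $j+1$ reports of $\mathsf{Opt}$ are not high, or that $M_{R-j}\ge1$. By (2), the first event has probability at most $cm^{-a(j+1)}$. For the second, we show by induction on $i$ that

$$\mathbb EM_i^t\le c_t\,\bar\nu_i^{\,t-1}\nu_i\qquad\text{for all integers }t\ge1.\tag{5}$$

The case $t=1$, $i=R-j$ then completes the proof. The case $i=0$ is clear.

Put $X=M_i/\bar\nu_i$. Consider the batches given to suboptimal arms that have exactly $i$ high reports so far. There are at most $RM_i$ of them, and $M_{i+1}$ counts those with a high report.

If $i\ge1$, such an arm has $\rho_i(k)\le M_i+1$, so its batch has length at least $cNu_i/(2+X)^2$. The same bound holds for $i=0$, because of the term $1/K$. By (2), the sum $H$ of the conditional probabilities of these high reports satisfies

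$$H\le c\,g\,X(2+X)^2,\qquad\text{where }g=\bar\nu_iu_i^{-a}\le\bar\nu_{i+1}.$$

By the induction hypothesis, every positive integer moment of $X$ is $O(\nu_i/\bar\nu_i)$. Therefore

$$\mathbb EH^t\le c_tg^t\nu_i/\bar\nu_i\le c_t\bar\nu_{i+1}^{\,t-1}\nu_{i+1}.$$

Write $M=M_{i+1}$. Adding the conditional increments of the $t$-th power of the running count, and then using Young's inequality, gives

$$\mathbb EM^t\le t\,\mathbb E\big[H(M+1)^{t-1}\big]\le\tfrac12\mathbb EM^t+c_t(\mathbb EH+\mathbb EH^t).$$

This proves (5) for $i+1$.

The last sentence of the theorem follows from $K(Km)^{-ai}\le\nu_i\le Km^{-ai}$. □

**Theorem 3.** *Let $K\ge2$, $R\ge2$ and $m\ge2$, and put*

$$\gamma=a\lceil R/2\rceil+b(\lfloor R/2\rfloor-1).$$

*Let $\kappa=0$ for even $R$ and $\kappa=(R+1)/2$ for odd $R$. Then*

$$c\,m^{-\gamma}\le e_{\rm rand}(T)\le c'\,m^{-\gamma}(\log m)^\kappa,$$

*with constants depending on $p,R,K$. The lower bound holds even if only i.i.d. environments are allowed.*

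*Proof of the lower bound.* Put $M=T/N=Km$. Apply Lemma 3 to the two pairs

$$(\eta M^{-b},\ M^b/T),\qquad(\eta M^{-a},\ 1/(4T)).$$

Here $\sum_j\varepsilon_j\alpha_j^{-a}\le5\eta N^a$, so Assumption 2 holds for a small constant $\eta\le1/2$. Part (iii), with $L=M^{-b}$ and with $L=4$, shows that for every $n\le T$,

$$f_n(y)\ge cM^b\ \text{ if }|y|\le M^{-b},\qquad f_n(y)\ge cM^{-a}\ \text{ if }|y|\le4.\tag{6}$$

Split $[1,2)$ into $J=\lceil M^b\rceil$ equal intervals $I_u$ with left endpoints $\theta_u$. Let arm 1 always pay $0$, and let arms $3,\dots,K$ always pay $-1$. Give arm 2 the above noise and one of the $2J$ means $\pm\theta_u$. The best arm is 2 for a positive mean and 1 for a negative mean.

We bound the average error over these environments, so we may fix the algorithm's coins. By appending ignored batches of length one, we may assume that arm 2 gives exactly $R$ reports. Only the bound $n\le T$ on each length will be used. The output is a function of these reports.

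With $j=\lfloor R/2\rfloor$, consider the $J^2$ disjoint boxes

$$I_u^{\,j}\times(-I_v)^j\times[0,1]^{R-2j},\qquad u,v\in[J].$$

Each has volume $J^{-2j}$. By (6), under either of the means $\theta_u$ and $-\theta_v$, the reports have joint density at least $cM^{bj-a(R-j)}$ on this box. This holds however the lengths are chosen. At each point of the box the output is wrong for at least one of these two means. The average error is therefore at least

$$\frac1{2J}\cdot J^2\cdot J^{-2j}\cdot cM^{bj-a(R-j)}\ge c'M^{-\gamma}.\qquad\square$$

*Proof of the upper bound.* We may assume that $m$ exceeds a large constant, so that $\tilde m$ has the same order as $m$. By a union bound, it suffices to bound the probability that one arm's estimate in Algorithm 3 errs by at least $1/2$.

Measure reports in units of $w$ from the grid point nearest to the arm's mean, and call them $Z_1,\dots,Z_R$. The candidates are now integers and the mean lies in $[-1/2,1/2]$. All bounds on $Z_r$ below are conditional on the past. By (2), $\mathbb E(1+|Z_r|)^p\le c$.

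If the $\lceil R/2\rceil$-th smallest report exceeds $\tilde m$ in absolute value, then so do at least $\lceil R/2\rceil$ reports. This has probability at most $c\tilde m^{-p\lceil R/2\rceil}\le c\tilde m^{-\gamma}$. Otherwise $0$ is a candidate, and an error of at least $1/2$ requires an integer $z$ with

$$\frac{\tilde m^b}4\le|z|\le2\tilde m,\qquad\prod_{r=1}^RW_r\ge1,\qquad\text{where }W_r=\frac{1+|Z_r|}{1+|Z_r-z|}.$$

Fix such a $z$ and put $s=|z|$. Call report $r$ *near* if $|Z_r-z|\le s/2$. Each unit interval in this range is at distance at least $s/4$ from the mean. Apply Lemma 1 with $\ell=w$ and $d\ge sw/4$. Since $s\le2\tilde m$, the interval has probability at most $cs^{-p-1}$. Hence, for $t\in\{1,p\}$,

$$\mathbb E\big[W_r^t\,\mathbb 1_{[\text{near}]}\big]\le cs^{t-p-1}\sum_{i=1}^si^{-t}.$$

If the report is not near, then $W_r\le2(1+|Z_r|)/s$, so

$$\mathbb E\big[W_r^t\,\mathbb 1_{[\text{not near}]}\big]\le cs^{-t}.$$

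Fix a set of $l$ indices. Consider the event that exactly these reports are near and $\prod_rW_r\ge1$. By Markov's inequality and successive conditioning, its probability is at most

- $cs^{-l-p(R-l)}$ if $l\le R/2$, taking $t=p$;
- $cs^{-pl-(R-l)}(\log s)^l$ if $l>R/2$, taking $t=1$.

Put $\Gamma=p\lceil R/2\rceil+\lfloor R/2\rfloor$. Both bounds are at most $cs^{-\Gamma}(\log s)^\kappa$, because for $l>\lceil R/2\rceil$ a spare factor $s^{-a}$ absorbs the logarithms. Summing over the $2^R$ sets and over $z$ gives at most

$$c\,\tilde m^{-b(\Gamma-1)}(\log\tilde m)^\kappa.$$

Since $b(\Gamma-1)=\gamma$, the theorem follows. □

**Remark 2.** SR-$T$(EA) reads up to $K-1$ averages per arm, and its guarantee decays as $T^{-a}$. For $K\le3$, no algorithm with this number of averages has a better exponent, even with randomization and i.i.d. payoffs. This follows from Theorem 1 for $K=2$ and from Theorem 3 for $K=3$. For every $K\ge4$, Theorem 2 gives a strictly better exponent with the same number of averages.

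## 4 Examples

Table 2 evaluates our formulas at $p=2$, the value used in the experiments of Yu et al. The entries are proved minimax exponents rather than simulation results.

**Table 2.** The sample complexity grows as $K^x$ at constant confidence. The error decays as $T^{-y+o(1)}$ for fixed $K$.

| $R$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x$, deterministic | 2 | 4/3 | 8/7 | 16/15 | 32/31 |
| $x$, randomized | 2 | 9/7 | 10/9 | 89/85 | 99/97 |
| $y$, deterministic | 1 | 1 | 2 | 2 | 3 |
| $y$, randomized | 1 | 1 | 2 | 5/2 | 7/2 |

A second average per arm lowers the cost from $K^2$ to $K^{4/3}$. Random batch lengths lower it further to $K^{9/7}$, and no algorithm with two averages per arm does better.

## 5 Conclusion

We determined the minimax exponents for pure exploration from $R$ empirical averages per arm, with a known gap bound and a known conditional $p$-th moment bound, $p\in(1,2]$. Under martingale noise, randomized algorithms are polynomially better than deterministic ones: in the number of arms when $R\ge2$, and in the budget when $R\ge4$. For randomized algorithms, martingale noise and i.i.d. noise have the same exponents in both of these regimes.

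Three questions remain open: the logarithmic factor for odd $R$ in Theorem 3, the joint dependence on $K$ and $T$ for randomized algorithms, and the optimal exponents for deterministic algorithms when only i.i.d. payoffs are allowed.
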